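# The Exact Cost of Line Graph Transformation in the Weisfeiler-Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

By Whitney's theorem, connected non-claw graphs are determined by their line graphs, and this is the usual justification for running graph neural networks (GNNs) on line graphs. Standard GNNs, however, see only what some level of the Weisfeiler-Leman (WL) hierarchy sees. The analogue of Whitney's theorem is known to fail for 1-WL and 2-WL and to hold for 3-WL, and all higher levels were open. We settle them. For every $k\ge4$ we construct two connected graphs that $k$-WL distinguishes although it does not distinguish their line graphs. We also prove that $(k+1)$-WL on line graphs recovers every distinction made by $k$-WL on the root graphs. Thus the WL analogue of Whitney's theorem holds only for $k=3$, and above that level the transformation costs exactly one dimension in the worst case.

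## 1 Introduction

GNNs on line graphs are used in community detection (Chen et al., 2019), link prediction (Cai et al., 2022) and materials science (Choudhary and DeCost, 2021). Yang and Huang (2024) began a theoretical study of this design. They deduced from Whitney's theorem that universal approximation on line graphs is equivalent to universal approximation on root graphs. They also found that the transformation helps 3-WL on strongly regular graphs.

Their equivalence concerns models that separate all non-isomorphic graphs. For models limited by $k$-WL, two questions remain:

1. *Does $k$-WL on line graphs retain everything that $k$-WL sees on root graphs?*
2. *If not, how much is lost, and on which graphs?*

Yang (2026) answered the first question negatively for $k\le2$ and positively for $k=3$, and left $k\ge4$ open. One might expect the positive answer to persist. The difficulty is that a node of a line graph is an *unordered* pair of root nodes. We show that the missing order can hide a parity obstruction at every level above three.

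Our contributions are the following.

1. For every $k\ge4$, we construct connected graphs that are $k$-WL distinguishable and have $k$-WL indistinguishable line graphs.
2. We prove that one more dimension always repairs the loss. This determines, for every $k$, the dimension needed on line graphs to match $k$-WL on root graphs.
3. We prove that for $k\ge4$ the loss occurs only on regular graphs, and that a second transformation separates our examples again.

The proofs are in Appendix A.

## 2 Related works

**GNNs and WL test.** Message passing is bounded by 1-WL (Xu et al., 2019; Morris et al., 2019). Higher-order architectures such as that of Maron et al. (2019) correspond to higher levels. Our negative result applies to every architecture bounded by $k$-WL.

**WL tests on line graphs.** Kunisky and Sawczuk (2026) determined how much the transformation can gain. In our numbering, for $k\ge3$, the least level on root graphs that subsumes $k$-WL on line graphs is $2k$. We determine how much it can lose. The closest work is Yang (2026), whose proof for $k=3$ uses coherent matrix algebras. Our positive results share with that proof the idea of orienting edges by endpoint data and by distances.

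**Challenging graphs.** Our parity gadgets are of the kind introduced by Cai, Fürer and Immerman (1992), and our comparison of homomorphism counts follows Roberson (2022). The usual CFI graphs are irregular, so by Theorem 4(b) they cannot serve here. We spread the gadgets over a coset graph of a large permutation group, using the language of chamber systems (Tits, 1981). Generating alternating groups by local operations on a product set is familiar from reversible circuits and from Kassabov (2007).

## 3 Line graphs and the WL test

**Notations.** Graphs are finite, simple and undirected, and $[q]=\{1,\dots,q\}$. The line graph $L(G)$ has the edges of $G$ as nodes, two being adjacent if they share an end, and $L^{(2)}(G)=L(L(G))$. A graph is *non-claw* if it is not isomorphic to $K_{1,3}$. For a statement $\Phi$, the bracket $[\Phi]$ is $1$ if $\Phi$ holds and $0$ otherwise.

**Whitney's theorem and odd triangles.** Connected non-claw graphs with isomorphic line graphs are isomorphic (Whitney, 1932). Call edges *concurrent* if they have a common end. In a connected graph with at least five nodes, three distinct pairwise adjacent edges are concurrent exactly when some fourth edge is adjacent to an odd number of them (van Rooij and Wilf, 1965). Indeed, an edge leaving the node set of a claw meets one or three of its edges, while any further edge meets zero or two edges of a triangle.

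**WL test.** We use the numbering of graph learning, in which 1-WL and 2-WL both have the power of color refinement. We write $G\equiv_kH$ if $k$-WL does not distinguish $G$ and $H$.

In each round of the *bijective $k$-pebble game*, Spoiler lifts one of $k$ pebble pairs and Duplicator chooses a bijection between the node sets. Spoiler then places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

**Theorem 1** (Cai, Fürer and Immerman, 1992; Hella, 1996; Dvořák, 2010; Grohe and Otto, 2015). For $k\ge2$, each of the following is equivalent to $G\equiv_kH$:

1. The graphs satisfy the same sentences of $k$-variable counting logic.
2. Duplicator wins the bijective $k$-pebble game.
3. $\hom(Q,G)=\hom(Q,H)$ for all $Q$ of treewidth at most $k-1$.

**Theorem 2** (Yang, 2026). For connected non-claw graphs, $L(G)\equiv_3L(H)$ implies $G\equiv_3H$. There are connected non-claw graphs with $L(G)\equiv_2L(H)$ and $G\not\equiv_1H$.

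## 4 Theoretical Framework

After stating the results, we build the counterexample in three steps:

1. We construct a base graph in which edges can be reversed while certain distant nodes stay fixed. (Lemmas 6 and 7)
2. We place a parity system on it and obtain a pair that $k$-WL distinguishes. (Lemma 8)
3. We show that edge reversals let Duplicator win on the line graphs. (Lemmas 9 and 10)

### 4.1 Main results

**Theorem 3.** For every $k\ge4$ there are connected graphs $G,H$ of minimum degree at least $4$ such that $L(G)\equiv_kL(H)$ and $G\not\equiv_kH$.

**Theorem 4.** Let $k\ge4$ and let $G,H$ be connected non-claw graphs. Each of the following implies $G\equiv_kH$:

- (a) $L(G)\equiv_{k+1}L(H)$.
- (b) $L(G)\equiv_kL(H)$, and $G$ is not regular.
- (c) $L^{(2)}(G)\equiv_kL^{(2)}(H)$, and both graphs have minimum degree at least $4$.

Theorems 2, 3 and 4(a) give the exact answer at every level.

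**Corollary 5.** The least $t$ such that $L(G)\equiv_tL(H)$ implies $G\equiv_kH$ for all connected non-claw graphs is
$$t=\begin{cases}3,&k\le3,\\ k+1,&k\ge4.\end{cases}$$

By Theorem 4(c), the graphs of Theorem 3 are distinguished by $k$-WL before the transformation, not after one transformation, and again after two.

The idea behind Theorem 3 is as follows. On the root graphs, Spoiler pebbles a node $w$ and $k-1$ distant anchors. One of $k-1$ parity tests must then fail, and he exposes test $j$ by reusing the pebble on anchor $j$. On the line graphs he has to pebble an edge at $w$. Every such edge has a class $j$. It is reversed by a symmetry that fixes all anchors except the $j$-th, together with their neighbors, and this reversal toggles test $j$. Duplicator therefore puts the failure into test $j$ and reverses the edge when Spoiler lifts that pebble.

### 4.2 The base graph

Fix $k\ge4$ and put $q=k-1\ge3$.

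**Lemma 6.** There are arbitrarily large finite sets $\Omega$, each with a permutation group $\Gamma\ge\mathrm{Alt}(\Omega)$, subgroups $P_1\le P\le\Gamma$, and nonempty sets $S_1,\dots,S_q$ of involutions whose union $S$ generates $\Gamma$, such that the following hold. Here $F_I=\langle S_j:j\in I\rangle$, $F_j=F_{\{j\}}$ and $K_i=F_{[q]\setminus\{i\}}$.

- **(A1)** $PS_j=S_jP$ for all $j$, and $s^{-1}P_1s\le P$ for all $s\in S$.
- **(A2)** $F_I\cap P=1$ and $F_IP\cap F_JP=F_{I\cap J}P$ for all $I,J\subsetneq[q]$.
- **(A3)** Each $K_i$ acts freely on $\Omega$ and is conjugate under $\mathrm{Alt}(\Omega)$ to a subgroup of $P_1$.
- **(A4)** The orders of $P$ and the $K_i$ do not depend on $\Omega$, and $S_1\cup\{1\}$ contains a subgroup of order at least $4k$.

The *base graph* $\Delta$ has nodes $\gamma P$ and edges $\{\gamma P,\gamma sP\}$, for $\gamma\in\Gamma$ and $s\in S$. The edge has *class* $j$ if $s\in S_j$. By (A1) and (A2), classes are well defined and $\Delta$ is connected, node-transitive and $|S|$-regular.

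Elements of $\Gamma$ are called *frames*, and $\gamma$ lies *over* $\gamma P$. A *residue of type* $I\subsetneq[q]$ is a coset $\gamma F_I$. Its *shadow* is the set of nodes below its frames. We use three kinds of residues:

- A *side* of type $j$ is a coset $\gamma F_j$.
- A *ridge* is a residue whose type has two elements.
- A *hub* of type $i$ is a coset $\gamma K_i$.

A *cluster* over an edge is a pair $\{\gamma,\gamma s\}$, with $s\in S$, of frames over its two ends. By (A2) we have $F_I\cap(P\cup SP)\subseteq\{1\}\cup S$, and two facts follow.

- **(F1)** Residues of types $I,J$ with a common frame intersect in a residue of type $I\cap J$. Their shadows intersect in its shadow.
- **(F2)** The clusters over an edge partition the frames over its ends. A residue meets at most one of these clusters.

Next we choose $t_0=1$ and $t_1,\dots,t_q\in\Gamma$. The indices $0,\dots,q$ are *roles*. An edge *holds* role $r$ of $\gamma$ if it contains $\gamma t_rP$.

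A *test* is a pair $(\gamma,j)\in\Gamma\times[q]$. Its *terminals* are the $q$ nodes $\gamma t_rP$ with $r\ne j$. A *branch* of the test consists of a center node and, for each terminal, a walk of positive even length from that terminal to the center. These walks are the *legs*. We choose a finite family of branches for each test $(1,j)$ and give $(\gamma,j)$ its translate by $\gamma$. Branches of different tests are regarded as different.

Let $\Lambda$ be the set of products of at most ten elements of $P\cup K_1\cup\dots\cup K_q$.

**Lemma 7.** If $\Omega$ is large enough, these choices can be made so that:

- **(B1)** For $i\ge1$, the group $K_i$ fixes $t_iP$ and each of its neighbors.
- **(B2)** If $g\in\Lambda$ and $t_r^{-1}gt_{r'}\in\Lambda$, then $r=r'$, and $g\in K_r$ unless $r=0$.
- **(B3)** If $r\ne r'$, $i\ge1$ and $t_r^{-1}t_{r'}\in\Lambda t_i\Lambda$, then $(r,r')=(0,i)$.
- **(B4)** Given two terminals of a test and a set $B$ of at most $2k$ nodes containing neither, some branch of the test has both corresponding legs disjoint from $B$.
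- **(B5)** If two edges hold different roles of one frame and both meet some branch, then each meets exactly one of its legs, and these legs differ.

By (B1), a hub $\gamma K_i$ has a well-defined *seat* $\gamma t_iP$. An edge *holds* the hub if it contains the seat. Call frames $\gamma,\gamma'$ *near* if $\gamma^{-1}\gamma'\in\Lambda$. Then (B2) gives:

- **(F3)** Among pairwise near frames, an edge holds at most one of their hubs. If it holds one, it holds role $0$ of none of these frames.

### 4.3 The pair of graphs

Vector spaces are over $\mathbb F_2$. For a ridge $R$, let $\mathbf 1_R$ be the function on sides that indicates containment in $R$. For each role $r$, let $\mathcal X_r$ be the span of the $\mathbf 1_R$ whose type does not contain $r$. Every $x_r\in\mathcal X_r$ satisfies
$$\sum_{j\in[q]\setminus\{r\}}x_r(\gamma F_j)=0\qquad\text{for all }\gamma. \tag{1}$$
For each branch $\beta$, let $\mathcal X_\beta$ consist of the even-weight vectors indexed by its legs. Put
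$$\mathcal X=\bigoplus_r\mathcal X_r\oplus\bigoplus_\beta\mathcal X_\beta .$$

The coordinate $x_r(f)$ is *visible* at the nodes $\gamma t_rP$ with $\gamma\in f$. The coordinate $x_\beta(r)$ is visible at all nodes of leg $r$ of $\beta$. The *view* $x|_v$ is the restriction of $x$ to the coordinates visible at $v$, and $x$ is *invisible* at $v$ if $x|_v=0$. Thus $\mathbf 1_R\in\mathcal X_0$ is invisible outside the shadow of $R$. For $i\ge1$, the element $\mathbf 1_R\in\mathcal X_i$ is invisible outside the seat of the type-$i$ hub containing $R$.

For $J\subseteq[q]$ of even size, let $\theta_J\in\mathcal X_0$ indicate the sides with type in $J$. For each $j$ fix one such $J$ containing $j$, and write $\theta^j=\theta_J$.

The *ambient graph* has nodes $(v,x|_v)$ with $v\in V(\Delta)$ and $x\in\mathcal X$. For every edge $ab$ of class $j$ and every $x\in\mathcal X$, it has the edge
$$\{(a,x|_a),\ (b,(x+\theta^j)|_b)\},$$
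called a *lift* of $ab$. The group $\mathcal X\rtimes\Gamma$ acts on the ambient graph, with $\mathcal X$ acting by translations. Translations are transitive on the lifts of any edge.

For $\varepsilon\in\{0,1\}$, each test $(\gamma,j)$ has one equation at each terminal $\gamma t_rP$:
$$x_r(\gamma F_j)+\sum_{\beta\text{ a branch of }(\gamma,j)}x_\beta(r)=\varepsilon\,[\,j=1\text{ and }r=0\,]. \tag{2}$$
All its terms are visible there. Let $G_\varepsilon$ be the subgraph induced by the nodes $(v,x|_v)$ that satisfy all equations at $v$. Both $G_0$ and $G_1$ are $\Gamma$-invariant.

We will repeatedly use the following consequence of (B4).

**Repair.** Let $u,u'$ be terminals of a test, both outside a set $B$ of at most $2k$ nodes. Flipping two leg coordinates of a suitable branch is invisible on $B$. It toggles the equations of this test at $u$ and $u'$, and no other equation.

**Lemma 8.** Both graphs have minimum degree at least $4$. Some connected graph $Q$ of treewidth at most $k-1$ satisfies $\hom(Q,G_0)>\hom(Q,G_1)$.

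### 4.4 The line graphs

Consider a list of at most $k$ edges of $\Delta$. It is *critical* if it holds all $k$ roles of some frame. A test is *locked* if all its terminals lie on listed edges. In that case we also call its side $\gamma F_j$ locked.

Call $d\in\mathcal X$ *valid* at $v$ if it satisfies the equations at $v$ with $\varepsilon=1$. Translation by $d$ then maps the nodes of $G_0$ over $v$ bijectively to those of $G_1$. The *twist* of a side $f$ of type $j$ is $\sum_rd_r(f)+[j=1]$. Summing (2) over the terminals of a test shows that the twist equals the parity of the number of its equations that $d$ violates.

When $q=3$ we need one more invariant. Ridges are then hubs, so $d_0+\dots+d_3=\sum_\kappa\varphi(\kappa)\mathbf 1_\kappa$ for some function $\varphi$ on hubs. A *link* is a pair of distinct held hubs $\kappa,\kappa'$ that meet a common cluster over a listed edge. Its twist is
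$$\varphi(\kappa)+\varphi(\kappa')+[\text{their types are }2\text{ and }3].$$
If the types differ, this is the twist of their common side. If the types agree, it is the sum of the twists of two sides joining them through a third hub of the cluster, and the contribution of that hub cancels. In both cases it depends only on the views of $d$ on the listed edges.

We say that $d$ *fits* the list if it is valid at the ends of all listed edges and, when $q=3$, all links have twist zero.

**Lemma 9.** Let $d$ fit a list of at most $q$ edges. Add an edge $y$ so that the longer list is not critical. Then some $d'$ fits the longer list and has the same views as $d$ on the old edges.

It remains to treat a critical list $e_0,\dots,e_q$, where $e_r$ holds role $r$ of $\gamma$. *Face* $m$ is the list without $e_m$. Write $e_0=\{\gamma P,\gamma sP\}$ with $s\in S_j$, and put $\sigma=\gamma s\gamma^{-1}$. This involution reverses $e_0$, and by (B1) it fixes the other edges of face $j$ pointwise.

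Lifts $\xi,\eta$ of face $m$ to $G_0,G_1$ are *matched* if $\eta$ is a translate of $\xi$ when $m\ne j$, and a translate of $\sigma\xi$ when $m=j$.

**Lemma 10.** The frame $\gamma$ and the roles are determined by the critical list. When $q=3$, the two hubs of every link have different types. Given matched lifts of face $r$, there is a bijection from the lifts of $e_r$ in $G_0$ to those in $G_1$ that makes every face matched.

## 5 Conclusions

For $k\ge4$, running $k$-WL on line graphs can discard information that $k$-WL has on root graphs. In particular, no model bounded by $k$-WL can compute the count $\hom(Q,\cdot)$ of Lemma 8 from the line graph. The loss is at most one dimension and is confined to regular graphs. Our examples are far too large for experiments, and the smallest size of such a pair remains unknown.

## Appendix A. Proofs

### Proof of Theorem 4

If one of the graphs is a star or has at most four nodes, the complement of its line graph has maximum degree at most one. Such a line graph is determined by its degree sequence, so in (a) and (b) Whitney's theorem gives $G\cong H$. Assume neither graph is of this kind. By the odd triangle criterion, concurrency of three edges is expressible on the line graph with four variables.

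**(a) and (b).** Write $f\wedge g$ for the common end of adjacent edges $f,g$. For (a), reserve one variable for an edge $z$ with no end of degree one, and let $Z$ be its set of ends. For (b), let $Z$ consist of the nodes of maximum degree $d_{\max}$ that have a neighbor of smaller degree.

In both cases $Z$ is nonempty, contains no leaf, and each of its nodes has a neighbor outside $Z$. The *level* of a node is its distance from $Z$. An edge is *vertical* if its ends have different levels. Every node lies on a vertical edge, and an end of least level of an edge is never a leaf.

The following statements are expressible with four variables, including $z$. Subformulas that do not mention $z$ may reuse its variable.

1. *$f\wedge g\in Z$.* In (a), this says that $f,g,z$ are concurrent. In (b), it says that exactly $d_{\max}$ edges are concurrent with $f,g$, and that one of them has degree below $2d_{\max}-2$ in the line graph.
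2. *$f\wedge g$ has level at most $i+1$.* Some $h$ concurrent with $f,g$ has a neighbor $h'$ such that $h\wedge h'$ has level at most $i$.
3. *$f$ is vertical with lower level $i$.* The least level of a node $f\wedge g$ is $i$, and any two edges $g$ attaining it are concurrent with $f$.
4. *The lower (upper) end of such an $f$ lies on $g$.* Either $g=f$, or $f\wedge g$ has level $i$ (respectively $i+1$).

Name a node by a vertical edge and a tag, lower or upper. Names with different edges denote the same node exactly when each named node lies on the other edge. Two distinct nodes are adjacent exactly when some edge contains both. So equality and adjacency of named nodes are expressible with four variables.

To count the nodes satisfying a formula, count for each $c$ the satisfying names whose node has exactly $c$ names, divide by $c$, and add. On graphs of bounded size, any condition on this total is a Boolean combination of counting statements. Every $k$-variable sentence about the root graph therefore translates into a formula about the line graph. It has $k+1$ variables in (a) and $k$ variables in (b).

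In (a) we quantify existentially over suitable $z$, namely the edges having two neighbors not concurrent with them. In (b), the value of $d_{\max}$ and the nonemptiness of $Z$ are expressible, so they carry over from $G$ to $H$. Theorem 1 gives $G\equiv_kH$.

**(c)** Nodes of $L^{(2)}(G)$ are edges of $L(G)$, that is, two-edge paths of $G$. For adjacent nodes $p,p'$, let $\mathrm{tri}(p,p')$ say that some $p''$ adjacent to both is not concurrent with them. Then $p,p',p''$ form a triangle of $L(G)$.

The paths $p,p'$ have the same middle node exactly when this triangle exists and satisfies the odd triangle criterion. The criterion says that some further $p^*$ is concurrent with two edges $p_1,p_2$ of the triangle and satisfies $\mathrm{tri}(p^*,p_1)\leftrightarrow\mathrm{tri}(p^*,p_2)$. Any two paths with the same middle are joined by at most two such steps. Distinct nodes of $G$ are adjacent exactly when they are the middles of adjacent paths. All of this uses four variables, and we translate sentences as before. ∎

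### Proof of Lemma 6

We choose a prime $N$, then an integer $\rho$, then an integer $\nu$, each sufficiently large.

**Coordinates.** Let $D_i=\{c\in\mathbb F_N^q:\sum_lc_l=i\}$ and $D=D_1\cup\dots\cup D_q$. For $j<q$, let $s_j$ exchange entries $j$ and $j+1$. Let
$$s_q(c_1,\dots,c_q)=(c_q+1,c_2,\dots,c_{q-1},c_1-1).$$
Put $T=\langle s_1,\dots,s_q\rangle$ and $T_I=\langle s_j:j\in I\rangle$, and let $U$ be the union of the $T_I$ with $I\ne[q]$.

These are the Coxeter generators of the affine symmetric group, reduced modulo $N$. Over the integers, the proper parabolic subgroups have order at most $q!$ and satisfy $T_I\cap T_J=T_{I\cap J}$ (Humphreys, 1990). For large $N$ this remains true, and distinct elements of $U$ act differently on every $D_i$. The group $T$ contains all translations with sum zero, so it is transitive on each $D_i$. The subgroup $T_{[q]\setminus\{i\}}$ fixes $(1^i,0^{q-i})$.

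**The set $\Omega$.** Let $W=\mathbb F_2^\rho$, $M=\mathrm{GL}(W)$ and
$$A=(W\rtimes M)\times T\times[2\nu],\qquad \Omega=A^D,\qquad P=M^D.$$
The groups $W\rtimes M$ and $T$ act on $A$ by left multiplication on their own factors. Let $b$ act on $A$ by a fixed-point-free involution of the last factor. The group $P$ acts on $\Omega$ coordinatewise, by even permutations. Let $T$ act on $\Omega$ by $(t\omega)(tc)=t\,\omega(c)$. It normalizes $P$.

**Gates.** Choose $c^i\in D_i$. Take the pairs $\{c^1,c^i\}$ for $i\ge2$ and $\{s_jc^1,c^2\}$ for $j\in[q]$. Their $T$-translates form a connected graph on $D$, since the component of $c^1$ contains every $c^i$ and is invariant under every $s_j$. For each pair choose a third coordinate in a third $T$-orbit.

The centralizer $C$ of $M^2$ in $\mathrm{Sym}(A^2)$ is the wreath product of $M^2$ with a symmetric group. A symmetric group is generated by three involutions, and $M$ is generated by the permutation matrices and one elementary matrix. Hence $C$ is generated by eleven involutions.

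To each pair attach thirteen groups, called *gates*. One is $W^2$ acting on the pair. The others are the groups $\langle g\times b\rangle$, where $g$ is the identity or one of the eleven involutions, acting on the pair, and $b$ acts on the third coordinate. Every gate is an elementary abelian $2$-group that acts freely and is normalized by $P$. Each of its nonidentity elements moves some $P$-orbit.

Conjugate each gate by an independent uniform element of $T$. A nonidentity affine map fixes at most a $1/N$ fraction of $D_i$, and both $|U|$ and the number of gates are bounded in terms of $q$. So, with probability $1-O_q(1/N)$, the conjugates of all gates by all elements of $U$ act on pairwise disjoint sets of coordinates. Fix such a choice. Let $V$ be the product of the gates, and let $V^*=\prod_{u\in U}uVu^{-1}$. Then $P$ normalizes $V^*$, and $V^*\cap P=1$.

Put $S_1=\{s_1\}\cup(V\setminus\{1\})$, put $S_j=\{s_j\}$ for $j\ge2$, and let $\Gamma=\langle S\rangle$. Let $P_1$ be the factor $M$ of $P$ at a coordinate not used by $V^*$. Properties (A1) and (A4) are immediate.

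**Property (A2).** We have $F_I=V_I\rtimes T_I$, where $V_I=\prod_{u\in T_I}uVu^{-1}$ if $1\in I$, and $V_I=1$ otherwise. Suppose $vtP=v't'P$ with $vt\in V_IT_I$ and $v't'\in V_JT_J$. Then $tt'^{-1}\in V^*P$. At a coordinate not used by $V^*$, elements of $V^*P$ preserve the $T$-factor of the value, and no nonidentity element of $T$ does. So $t=t'$, and then $v=v'$. This gives both claims.

**Property (A3).** Let $I=[q]\setminus\{i\}$. The coordinate $c=(1^i,0^{q-i})$ is fixed by $T_I$, so by disjointness it is not used by $V_I$. An element $vt\in K_i$ with $t\ne1$ changes every value at $c$. A nonidentity element of $V_I$ has no fixed point, because gates act freely. Thus $K_i$ acts freely.

The rank of $V$ is at most $a^2$ for some $a=O_q(\sqrt\rho)$. Hence $K_i$ embeds in
$$\mathrm{Hom}(\mathbb F_2^a,\mathbb F_2[T_I]^a)\rtimes T_I\ \le\ \mathrm{GL}_{a+a|T_I|}(\mathbb F_2),$$
and so in $P_1\cong M$ when $\rho$ is large.

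Write $\Omega=\Omega'\times[2\nu]$ by splitting off the last factor at $c$. Both $K_i$ and its copy in $P_1$ act freely on $\Omega'$ and trivially on $[2\nu]$. They are therefore conjugate by a permutation of $\Omega'$, and this permutation is even on $\Omega$.

**Generation.** Since $T\le\Gamma$, the original gates lie in $\Gamma$. So $\Gamma$ contains $\langle C,W^2\rangle$ acting on each chosen pair.

A point stabilizer in $C$ is transitive outside the $M^2$-orbit of that point. Hence every system of proper blocks of $C$ consists of the orbits of a subgroup $M'\le M^2$. If $W^2$ preserves this system, then it normalizes $M'$, because $(W\rtimes M)^2$ acts freely. The commutators of $W^2$ with $M'$ then lie in $W^2\cap M'=1$, so $M'=1$.

Thus $\langle C,W^2\rangle$ is primitive. It contains a nonidentity element moving only $|M|^2$ points. By Jordan's theorem, a primitive group with such an element contains the alternating group once its degree is large in terms of $|M|$ (Dixon and Mortimer, 1996, Section 3.3). For large $\nu$, therefore, $\Gamma$ contains $\mathrm{Alt}(A^2)$ on every edge of a connected graph on $D$.

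Finally, $\mathrm{Alt}(A^l\times A)$ and $\mathrm{Alt}(A\times A)$, overlapping in the middle factor, generate a group containing $\mathrm{Alt}(A^l\times A\times A)$. To see this, take an even permutation of the middle factor conditioned on a value of the first factor, and another conditioned on a value of the last. Commutators of such elements generate all $3$-cycles within each line $\{a\}\times A\times\{a'\}$. The supports of their conjugates form a connected hypergraph, so these conjugates generate the alternating group. By induction, $\Gamma\ge\mathrm{Alt}(\Omega)\ge P$. ∎

### Proof of Lemma 7

Let $n=|\Omega|\to\infty$. By (A4), $|\Lambda|$ stays bounded.

**The elements $t_i$.** By (A3), choose an even $t_i^0$ with $(t_i^0)^{-1}K_it_i^0\le P_1$. Put $t_i=h_it_i^0$, where the $h_i$ are independent and $h_i$ is uniform in the centralizer $C_i$ of $K_i$ in $\mathrm{Alt}(\Omega)$. Then (B1) follows from (A1).

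Let $m=n/|K_i|$. The centralizer of $K_i$ in $\mathrm{Sym}(\Omega)$ is $K_i\wr\mathrm{Sym}(m)$. The conjugates of $\mathrm{Alt}(m)$ in it generate a subgroup $C_i^0\le C_i$ that is transitive on ordered pairs of points from different $K_i$-orbits. We use three estimates.

1. Each value of $t_i$ has probability at most $2/m!$, which is below $e^{-n}$ for large $n$.
2. If $g\notin K_i$, each value of $h_i^{-1}gh_i$ has probability at most $1/m$. Otherwise $g$ commutes with $C_i^0$, since $\mathrm{Alt}(m)$ has no proper subgroup of index below $m$. The stabilizer of a point $\omega$ then fixes $g\omega$, which forces $g\omega\in K_i\omega$. Transitivity gives $g\in K_i$.
3. For fixed $g,g'$, the equation $h_igh_i=g'$ has probability at most $2/m$. Indeed, for fixed $\omega$, the point $gh_i\omega$ lies in $K_i\omega$ with probability $1/m$. Otherwise, given $h_i\omega$, its image under $h_i$ is uniform on $(m-1)|K_i|$ points.

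Estimates 1 and 2 give (B2) with probability $1-o(1)$. In each equation forbidden by (B3), some random $t_l$ occurs exactly once, unless $(r,r')=(i,0)$. Estimate 1 handles the former equations and estimate 3 handles the latter.

**Short walks.** Every connected Cayley graph of $\mathrm{Alt}(n)$ or $\mathrm{Sym}(n)$ has diameter at most $\exp((1+o(1))\sqrt{n\ln n})$ (Babai and Seress, 1988). Hence $\operatorname{diam}\Delta=e^{o(n)}$. A connected node-transitive graph of degree $|S|\ge2$ has connectivity at least $2(|S|+1)/3$ (Godsil and Royle, 2001, Section 3.4). So $\Delta-B$ is connected whenever $|B|\le2k$. It contains a triangle, since (A4) provides a clique of size $4k$.

If $B\ne\emptyset$, every node of $\Delta-B$ is within distance $\operatorname{diam}\Delta$, inside $\Delta-B$, of one of the at most $2k|S|$ neighbors of $B$. It follows that any two nodes of $\Delta-B$ are joined there by a walk of positive even length at most $\ell$, where $\ell=e^{o(n)}$.

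For each $z\in\Gamma$, fix a family $\Pi(z)$ of such walks from $P$ to $zP$ as follows. Start with a walk for $B=\emptyset$. Whenever a walk has been chosen for a set $B$ with $|B|<2k$, choose one avoiding $B\cup\{v\}$ for each of its nodes $v$ other than the two ends. Every set of at most $2k$ nodes that misses the ends is avoided by some member of $\Pi(z)$. The set $Y(z)$ of frames over nodes of these walks has size $e^{o(n)}$.

**The branches.** For each $j$ and each $\alpha\in[2k+1]$, choose independent uniform elements $g_\alpha$ and $g_{\alpha,r}$ ($r\ne j$) of $\Gamma$. Take all branches with center $g_\alpha P$ in which leg $r$ consists of two parts:

- an *outer* part from $t_r\Pi(t_r^{-1}g_{\alpha,r})$;
- an *inner* part from $g_\alpha\Pi(g_\alpha^{-1}g_{\alpha,r})$, traversed backwards.

With probability $1-o(1)$ the random elements lie over distinct nodes. Then any set $B$ as in (B4) misses all those with some index $\alpha$, and (B4) follows.

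For (B5), fix $j$ and $\alpha$. Two parts lie below sets $aY(z)$ and $a'Y(z')$ as above, so their relative positions lie in
$$Y^*=Y(z)^{-1}a^{-1}a'Y(z'),\qquad |Y^*|=e^{o(n)}.$$
Unless they are two different outer parts, the distribution of $(z,a^{-1}a',z')$ given $t_1,\dots,t_q$ does not depend on $t_1,\dots,t_q$. By estimate 1, with probability $1-o(1)$ no $t_r^{-1}t_{r'}$ with $r\ne r'$ lies in $\Lambda Y^*\Lambda$. So if two edges hold different roles of one frame and both meet a branch, they meet only outer parts, and different ones.

For the outer parts of legs $r\ne r'$, the pair $(z,z')$ is independent of $t_1,\dots,t_q$. With probability $1-o(1)$ we therefore have $t_r^{-1}t_{r'}\notin Y(z)\Lambda Y(z')^{-1}$, so no edge meets two outer parts. A union bound over boundedly many events completes the proof. ∎

### Proof of Lemma 8

Let $(a,x|_a)$ be a node of $G_\varepsilon$ and let $ab$ have class $j$. Start from $x+\theta^j$ and repair each violated equation at $b$, using $B=\{a\}$. This is possible because, by (F3), the other terminals of that test lie outside $\{a,b\}$. The result is a neighbor over $b$. So all degrees are at least $|S|\ge4$.

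Let $Q$ have one node for each role and one center for each branch of each test $(1,j)$. Join each center to the $q$ roles of its test by new paths with the lengths of its legs. Before subdivision, $Q$ has a tree decomposition with one bag for the $k$ roles and one bag of size $k$ for each center. So $Q$ is connected and has treewidth at most $k-1$. It is bipartite, and all nodes at odd positions on the paths have degree two.

For a homomorphism $Q\to\Delta$, the lifts to $G_0$ and to $G_1$ are the solutions of two affine systems with the same linear part. It suffices to show that the first system is always solvable and the second is sometimes not.

**Lifts to $G_0$.** Give the zero view to all nodes at even positions. Suppose an odd node maps to $v$, and its neighbors map to $a,a'$ along edges of classes $j,j'$. Choose a set $J\supseteq\{j,j'\}$ of even size.

The node $(v,\theta_J|_v)$ is adjacent to $(a,0)$. Indeed, $\theta_J+\theta^j=\theta_{J'}$ with $j\notin J'$. Split $J'$ into pairs, and let $x\in\mathcal X_0$ be the sum of $\mathbf 1_R$ over the ridges of these types whose shadow contains $v$. Then $x|_v=\theta_{J'}|_v$, and $x|_a=0$ by (A2). Likewise $(v,\theta_J|_v)$ is adjacent to $(a',0)$. Repairs with $B=\{a,a'\}$ make the equations at $v$ hold and preserve both adjacencies.

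**Lifts to $G_1$.** Map role $r$ to $t_rP$ and each path along its leg. In a lift, every leg coordinate is constant along its path, and these coordinates sum to zero at each center. Sum (2) over all terminals of the tests $(1,1),\dots,(1,q)$. The branch terms cancel, and the other terms cancel by (1). The right side is $1$, so no lift exists. ∎

### Proof of Lemma 9

We change $d$ only by elements invisible on the old edges. This preserves validity there, and it preserves the twists of the sides and links that the old list already determines. All frames compared below are joined by chains of at most five residues, so (F3) applies.

A cluster $\{\gamma,\gamma s\}$ with $s\in S_l$ meets two hubs of type $l$ and one hub of every other type. Suppose it lies over a listed edge. Since the list is not critical, the held hubs among these miss some type $j$. The only sides through the cluster that can be locked are then $\gamma F_j$ and $\gamma sF_j$.

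We first make all locked sides, and for $q=3$ all links, untwisted.

**Case 1: $q\ge4$.** Consider each cluster over $y$, with the notation above.

Suppose two distinct sides through it are locked. Then $j\ne l$ and $q$ of its hubs are held, one by each old edge. Choose $m\notin\{j,l\}$. The ridges $\gamma F_{\{j,m\}}$ and $\gamma sF_{\{j,m\}}$ are distinct, and their shadows miss the old edges by (F3). Adding their indicators to $d_0$ corrects the two twists independently.

Suppose exactly one side $f$ through it is locked, and $f$ is twisted. Then $q-1$ old edges hold its hubs. A remaining old edge misses the shadow of $f$, since otherwise $f$ was already locked and hence untwisted. By (F1), each end of that edge lies in the shadow of at most one of the $q-1\ge3$ ridges containing $f$. So one of these ridges has its shadow disjoint from all old edges. Add its indicator to $d_0$.

By (F2), the corrections for different clusters over $y$ do not interfere.

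Every other newly locked side lies in a hub $\kappa$ held by $y$ and by no old edge. Let $\kappa$ have type $i$. We may add the indicator of any ridge inside $\kappa$ to $d_i$, and this affects only sides inside $\kappa$. If $\kappa$ contains just one locked side, one such ridge corrects it.

Suppose $\kappa$ contains several locked sides. By (F1), a side is the intersection of its hubs, so these sides involve at least $q-1$ hubs besides $\kappa$. These hubs are held by different old edges. The single remaining old edge therefore meets the shadows of all these sides. By (F2), the sides are $\gamma F_j$ and $\gamma sF_j$ for one cluster. Choose $m\notin\{i,j,l\}$, which is possible because $q\ge4$. The ridges $\gamma F_{\{j,m\}}$ and $\gamma sF_{\{j,m\}}$ correct the two twists independently.

**Case 2: $q=3$.** It suffices to untwist the links, since every locked side gives one. Adding $\mathbf 1_\kappa$ to a component of $d$ changes $\varphi$ only at $\kappa$. If three hubs of a cluster are held, two have the same type, so the three twists sum to zero.

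Consider each cluster over $y$ that has a twisted link.

Suppose three of its hubs are held. Exactly two links are twisted, and they share a hub $\kappa$. By (F3) no old edge meets the shadow of $\kappa$, so we add $\mathbf 1_\kappa$ to $d_0$.

Suppose exactly two hubs $\kappa,\kappa'$ are held. If no old edge meets the shadow of $\kappa$, do the same. Otherwise the third old edge $e$ does, and $\kappa$ meets a unique cluster over $e$. That cluster does not meet $\kappa'$, since otherwise the link would be old and untwisted. Add the indicators of all four hubs of that cluster to $d_0$. A side visible at $e$ in role $0$ lies in exactly two of these hubs or in none, by (F2). So the change is invisible on $e$, and by (F3) it is invisible on the other two old edges.

In each situation, (F3) shows that $\kappa$ is the only hub held by an old edge at which $\varphi$ changes. By (F2), $\kappa$ meets no other cluster over $y$. So these corrections do not interfere.

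Every other new link contains a hub $\kappa$ held by $y$ and by no old edge. Let $\kappa$ have type $i$. Each of its links has its cluster over an old edge and its second hub held by another old edge. So $\kappa$ is linked to at most two hubs.

If there are two, both links use the cluster over the third old edge that meets $\kappa$. The link between those two hubs is old and untwisted, so the two new twists agree. In either situation, adding $\mathbf 1_\kappa$ to $d_i$ if necessary removes the twists.

**Validity at $y$.** Let $B$ be the set of ends of the old edges. Suppose an equation of some test is violated at $v\in y\setminus B$. If all other terminals were in $B$, this would be the only violated equation of a locked test, and its side would be twisted. So another terminal lies outside $B$, and it lies outside $y$ by (F3). Repair the equation using that terminal. After doing so for every violation, we obtain $d'$. ∎

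### Proof of Lemma 10

**Locked tests.** Suppose $e_a$ holds role $0$ of a frame $\gamma'$, and $e_{a'}$ holds role $i\ge1$ of $\gamma'$. Then $a\ne a'$ by (F3), and $t_a^{-1}t_{a'}\in\Lambda t_i\Lambda$. By (B3), $(a,a')=(0,i)$. Thus $\gamma$ and $\gamma'$ are near. Now (F3) gives $\gamma K_i=\gamma'K_i$, and (F2) gives $\gamma'\in\{\gamma,\gamma s\}$.

The hub $\gamma sK_j$ is not held, by (F3). So the locked tests are exactly $(\gamma,1),\dots,(\gamma,q)$ and $(\gamma s,j)$. This also proves the first two claims of the lemma.

**Signatures.** Let $\mathcal B_m$ be the set of branches met by all $q$ edges of face $m$. By (B5), these edges meet the $q$ legs of such a branch bijectively, and the sets $\mathcal B_m$ are pairwise disjoint. The *signature* of an ambient lift of face $m$ is the vector in $\mathbb F_2^{\mathcal B_m}$ that records, for each branch, the sum of its $q$ leg coordinates as read from the lifted edges.

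Two lifts of a face are translates exactly when their signatures agree. Necessity holds because branch components have even weight. For sufficiency, choose a translation $d^e$ for each edge $e$ separately. We combine them one component at a time.

- In a role component, write $d^e$ as a sum of ridge indicators and keep only those visible on $e$. No indicator is visible on two edges of the list, since that would put some $t_a^{-1}t_{a'}$ with $a\ne a'$ in $\Lambda$, contrary to (B2). Add the retained terms.
- If a branch is met by only one edge $e$, use the component of $d^e$.
- If a branch is met by several edges, then by (B5) they prescribe values on different legs. These values extend to an even-weight vector if some leg is not met. If all legs are met, they have even weight because the signatures agree.

The element $\sigma$ permutes $\mathcal B_j$ and exchanges the tests $(\gamma,j)$ and $(\gamma s,j)$. If a lift $\xi$ of face $j$ has signature $\tau_j$, then $\sigma\xi$ has the permuted signature $\sigma\tau_j$.

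**Constraints on signatures.** For $m\in[q]$, let $\pi_m$ sum a signature over the branches of $(\gamma,m)$. The signatures $\tau_0,\dots,\tau_q$ of a lift of the whole list to $G_\varepsilon$ satisfy
$$\sum_{m=1}^q\pi_m(\tau_m)=\varepsilon,\qquad \pi_j(\sigma\tau_j)=\pi_j(\tau_j)+1. \tag{3}$$
The first equation follows by summing (2) and using (1). For the second, the tests $(\gamma,j)$ and $(\gamma s,j)$ have the same side, and the same terminals apart from role $0$. Their role-$0$ terminals are the two ends of $e_0$. The values of $x_0(\gamma F_j)$ read at these ends differ by $\theta^j(\gamma F_j)=1$.

**There are no other constraints.** Fix a lift of face $r$ to $G_\varepsilon$. We claim that, as the lift of $e_r$ varies, every solution of (3) with the given $\tau_r$ occurs equally often.

Let $(\delta_m)_m$ be the difference of two such solutions, so $\delta_r=0$. We build $d\in\mathcal X$ in three steps.

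1. Choose $d_r$, a sum of indicators of ridges through $\gamma$, with $d_r(\gamma F_m)=\pi_m(\delta_m)$ for all $m\in[q]\setminus\{r\}$. This is possible because these values sum to zero.
2. For each branch on which some $\delta_m$ equals $1$, flip the leg met by $e_r$ and one other leg. Now $d$ satisfies the homogeneous equations of all locked tests at the ends of $e_r$. For $(\gamma s,j)$ this uses the second equation of (3).
3. Any other test violated at an end of $e_r$ has a terminal on no listed edge. Repair it, taking for $B$ the ends of the edges of face $r$. The branch used has two legs that miss face $r$, so it lies in no $\mathcal B_m$.

Translating only the lift of $e_r$ by $d$ permutes its lifts in $G_\varepsilon$ and adds $(\delta_m)_m$ to the signatures. This proves the claim.

**The bijection.** Replacing $\tau_j$ by $\sigma\tau_j$ is a bijection from the solutions of (3) with $\varepsilon=0$ to those with $\varepsilon=1$. Since the lifts of face $r$ are matched, it takes the prescribed $r$-th entry for $G_0$ to the prescribed entry for $G_1$.

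By Lemma 9 applied to the empty list, $e_r$ has the same number of lifts in both graphs. By the claim, we can therefore pair these lifts so that their signature tuples correspond. Every face is then matched. ∎

### Proof of Theorem 3

Consider the bijective $k$-pebble game on $L(G_0)$ and $L(G_1)$. Call a set of at most $q$ pebble pairs *safe* if there are $g\in\Gamma$ and $d\in\mathcal X$ with two properties:

- The map $\xi\mapsto g(\xi+d)$ takes each pebbled edge of $G_0$ to its partner.
- The element $d$ fits the list of base edges below the pebbles in $G_0$.

Duplicator keeps every set of at most $q$ pairs safe. Any two pairs are then related by an automorphism of the ambient graph, so they respect equality and adjacency in the line graphs.

After Spoiler lifts a pair, the remaining pairs are safe. Since $\Gamma$ preserves $G_1$, we may assume $g=1$. Write $\xi$ and $\eta=\xi+d$ for the remaining pebbled edges. Duplicator defines her bijection separately on the lifts of each base edge $y$.

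**Case 1: adding $y$ does not make the list critical.** She translates by the element $d'$ of Lemma 9.

**Case 2: the list becomes critical, and $y$ has role $r\ne j$.** The lifts $\xi,\eta$ are matched, and she uses the bijection of Lemma 10.

**Case 3: the list becomes critical, and $y$ has role $j$.** The lifts $\xi,\sigma\eta$ are matched. She applies Lemma 10 to them and then applies $\sigma$ to her answer, which therefore lies over $\sigma y$.

In Case 3, $\sigma$ preserves every old base edge. So $\sigma y$ also falls under Case 3, with frame $\gamma s$ and the same $\sigma$. Thus $y\mapsto\sigma y$ is an involution on these base edges, and the three cases together define a bijection $E(G_0)\to E(G_1)$.

Case 1 preserves safety by Lemma 9. In Cases 2 and 3, every face is related by an element of $\mathcal X\rtimes\Gamma$. Its translation part is valid on the face, because it maps nodes of $G_0$ to nodes of $G_1$. When $q=3$, all links come from locked sides by Lemma 10, so validity makes them untwisted. Hence every face is safe, and $L(G_0)\equiv_kL(G_1)$.

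Finally, since $k\ge3$, a winning strategy must preserve the relation of lying in the same component. It therefore yields a matching of the components of $L(G_0)$ with $k$-WL equivalent components of $L(G_1)$. By Lemma 8 there are no isolated nodes, so these are the line graphs of the components of $G_0$ and $G_1$.

The graph $Q$ of Lemma 8 is connected, so $\hom(Q,\cdot)$ is additive over components. Some matched components $G,H$ therefore satisfy $\hom(Q,G)\ne\hom(Q,H)$. They are connected and have minimum degree at least $4$. They satisfy $L(G)\equiv_kL(H)$, and $G\not\equiv_kH$ by Theorem 1. ∎
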